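# An expansion in the sampling fraction for finite-population U-statistics of bounded rank

Claude

*Autonomous unpublished manuscript*

A sample of size $N$ is drawn without replacement from $n$ units, and $U$ is a U-statistic of degree 2 whose kernel is, up to an additive part, a matrix of rank $r$. We expand the distribution function of $U$ in powers of $p=N/n$, the leading term being the distribution function under sampling with replacement. The remainder after $k$ terms is at most $(A(r+1)p)^k$, where $A$ is an absolute constant. No moment, non-degeneracy or Cramér condition is imposed. The result follows from a theorem on symmetric events whose sections have bounded Vapnik–Chervonenkis dimension, and for each fixed $k$ the dependence on that dimension is optimal. For some kernels of unbounded rank, among them Gini's and Wilcoxon's, the case $k=1$ is obtained up to a power of $\ln N$.

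*Keywords:* asymptotic expansion; finite population; hypercontractivity; sampling without replacement; U-statistic; Vapnik–Chervonenkis dimension

## 1. Introduction and results

Let $\mathscr A$ be a set of $n$ units and let $\mathscr H$ be a real symmetric function on $\mathscr A\times\mathscr A$. Fix $2\le N\le n$, put $p=N/n$, and define
$$U(a)=\sum_{1\le i<j\le N}\mathscr H(a_i,a_j),\qquad a\in\mathscr A^N .$$
Let $X=(X_1,\dots,X_N)$ and $Y=(Y_1,\dots,Y_N)$ be uniform random samples from $\mathscr A$, drawn without and with replacement respectively. We compare
$$F(x)=\mathrm P\{U(X)\le x\}\qquad\text{and}\qquad \tilde F(x)=\mathrm P\{U(Y)\le x\}.$$

Split the kernel as
$$\mathscr H(a,b)=t(a)+t(b)+g(a,b),\qquad a,b\in\mathscr A, \tag{1.1}$$
and let $r$ be the smallest rank of the $n\times n$ matrix $g$, diagonal included, over all functions $t$. Linear statistics have $r=0$. The sample variance has $r\le1$ and the sample covariance has $r\le2$.

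Edgeworth expansions for $F$ were obtained by Robinson (1978) for linear statistics, and by Kokic and Weber (1990) and Bloznelis and Götze (2000) for U-statistics. In the last paper the remainder is $O(N^{-1})$, provided that the linear part is non-degenerate and satisfies a Cramér condition, the standardized fourth moments are bounded, and $p$ stays away from 1. The approximating function begins with $\Phi(x/\sqrt{1-p})$, where $\Phi$ is the standard normal distribution function, and it is a power series in $p$. We ask whether $F$ itself has such a series, with coefficients bounded uniformly over all populations. This includes lattice, heavy-tailed and degenerate cases, where that Edgeworth expansion is not available.

Several comparisons of the two sampling schemes are known to hold without moment conditions. Hoeffding (1963) compared expectations of convex functions of the sample sum. The total variation distance between $X$ and $Y$ is small only if $N^2/n$ is small (Freedman 1977). If the units have at most $c$ types and only types are recorded, it is $O(cp)$ (Diaconis and Freedman 1980). Bobkov (2005) obtained the order $p$ for expectations of products of functions bounded by 1, and hence for characteristic functions of linear statistics. Roos (2015; 2018) sharpened this and gave approximations of higher order for such products.

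For distribution functions, the closest result we know concerns sums of independent variables, each non-zero with probability at most $p$. Zaitsev (1983) proved by Arak's method that compound Poisson approximation then has error $O(p)$ in the uniform distance. Götze and Zaitsev (2020) carried such bounds over to convex polyhedra. These results concern linear functionals. Already for $r=1$, the characteristic functions of $U(X)$ and $U(Y)$ can be far apart when $p$ is small; see Example 2.4.

We now define the expansion. Let $B\subset\mathscr A^N$ be symmetric, that is, invariant under permutations of the coordinates. For a permutation $\sigma$ of $\{1,\dots,N\}$ with $c(\sigma)$ cycles, let $P_\sigma$ be the probability of $B$ when the observations coincide along each cycle and different cycles receive independent uniform values. Put
$$\Psi(y)=\frac{\sum_\sigma(-y/N)^{N-c(\sigma)}P_\sigma}{\prod_{i=1}^{N-1}(1-iy/N)}=\sum_{s\ge0}G_s(B)\,y^s,\qquad |y|\le1. \tag{1.2}$$
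For $y<0$ the weights of the $P_\sigma$ are the probabilities of Ewens (1972). We have
$$\Psi(0)=\mathrm P\{Y\in B\},\qquad \Psi(p)=\mathrm P\{X\in B\}. \tag{1.3}$$
Indeed, $n^{c(\sigma)}P_\sigma$ counts the points of $B$ fixed by $\sigma$. The signs of the permutations fixing a point add up to 1 if its coordinates are distinct, and to 0 otherwise.

For $B=\{U\le x\}$ write $G_s(x)=G_s(B)$. The first two coefficients are
$$G_0(x)=\tilde F(x),\qquad G_1(x)=\frac{N-1}{2}\Bigl(\tilde F(x)-\mathrm P\{U(Y_1,Y_1,Y_3,\dots,Y_N)\le x\}\Bigr).$$
Bounding the probabilities in (1.2) by 1 gives only $G_s=O(N^s)$ for fixed $s$. Our first theorem removes the dependence on $N$.

**Theorem 1.1.** *There is an absolute constant $A$ such that, for every population, every kernel with rank $r$ in (1.1), all $2\le N\le n$ and all $k\ge1$, we have $\sup_x|G_k(x)|\le (A(r+1))^k$ and*
$$\sup_{x\in\mathbb R}\Bigl|F(x)-\sum_{s=0}^{k-1}p^sG_s(x)\Bigr|\le\bigl(A(r+1)p\bigr)^k .$$

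The rank enters through a combinatorial parameter. A class of sets *shatters* a finite set if it cuts out all of its subsets. The *VC dimension* of the class is the largest size of a shattered set. For $1\le K<N$, consider the class of sections
$$\{b\in\mathscr A^K:(a,b)\in B\},\qquad a\in\mathscr A^{N-K}. \tag{1.4}$$
We call the largest of the VC dimensions of these $N-1$ classes the *split dimension* of $B$.

**Theorem 1.2.** *There is an absolute constant $A$ with the following property. Let $v\ge1$ be an integer and put $\lambda=v/\ln(2v)$. If $B\subset\mathscr A^N$ is symmetric and has split dimension at most $v$, then for all $k\ge1$ we have $|G_k(B)|\le(A\lambda)^k$ and*
$$\Bigl|\mathrm P\{X\in B\}-\sum_{s=0}^{k-1}p^sG_s(B)\Bigr|\le(A\lambda p)^k .$$

For each fixed $k$ this bound has the right order in both $p$ and $v$, including the logarithm; see Example 2.2. The theorem covers events defined by a bounded number of polynomial inequalities of bounded degree in a bounded number of sample sums. Student's statistic and the sample correlation coefficient therefore have expansions with remainder $(Ap)^k$, with $A$ absolute, for every population. We do not claim that the dependence on $r$ in Theorem 1.1 is best possible.

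For kernels of large rank we obtain a first-order bound, with a logarithmic loss, from the sections with $K=1$ alone.

**Theorem 1.3.** *Suppose that the sets*
$$\Bigl\{b\in\mathscr A:\sum_{i=1}^{N-1}\mathscr H(a_i,b)\le x\Bigr\},\qquad a\in\mathscr A^{N-1},\ x\in\mathbb R, \tag{1.5}$$
*form a class of VC dimension at most $w$, where $w\ge1$. Then, with an absolute constant $A$,*
$$\sup_{x\in\mathbb R}|F(x)-\tilde F(x)|\le Awp\,(\ln eN)^A .$$

For Gini's kernel $|a-b|$ the sets (1.5) are intervals, so we may take $w=2$. For Wilcoxon's kernel $\mathrm I\{a+b>0\}$ they are half-lines, so we may take $w=1$. We do not know whether the logarithm is needed for these two kernels.

Theorem 1.1 has a consequence for independent observations. Let $\xi_1,\dots,\xi_n$ be independent and identically distributed elements of a measurable space, and let
$$\mathscr H(a,b)=t(a)+t(b)+\sum_{l=1}^r c_l\,\phi_l(a)\phi_l(b),$$
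with real $c_l$ and measurable real functions $t,\phi_l$. Let $F_N$ be the distribution function of $U(\xi_1,\dots,\xi_N)$. Let $F^*$ be its bootstrap estimate based on $N$ draws with replacement from the $n$ observations.

**Corollary 1.4.** *Whatever the distribution of $\xi_1$, with $A$ as in Theorem 1.1,*
$$\sup_x|\mathrm EF^*(x)-F_N(x)|\le A(r+1)p,\qquad \mathrm E\sup_x|F^*(x)-F_N(x)|\le A(r+1)p+2\sqrt p .$$

Resampling without replacement is known to need only $p\to0$ (Politis and Romano 1994). The general results for resampling with replacement assume either that $N^2/n\to0$ or that the statistic is insensitive to ties (Bickel *et al.* 1997). For the kernels of the corollary no such assumption is required.

Section 2 contains bounds for the split dimension and three examples. The results are proved in Section 3, the main estimate being deferred to Section 4. Section 5 contains a maximal inequality and the statements of the main theorems that we quote.

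## 2. Dimension conditions

**Lemma 2.1.** (i) *The set $\{U\le x\}$ has split dimension at most $r+1$.*

(ii) *Let $\phi:\mathscr A\to\mathbb R^h$. Suppose that $B$ is defined by a Boolean combination of $l$ polynomial inequalities of degree at most $d$ in $\phi(a_1)+\dots+\phi(a_N)$. Then $B$ has split dimension at most $2h\log_2(8eld)$.*

**Proof.** Part (i) uses a standard argument, cf. Dudley (1978). By (1.1), for $a\in\mathscr A^{N-K}$ and $b\in\mathscr A^K$ we can write
$$U(a,b)-x=f_0(b)+c_0(a)+\sum_{l=1}^r c_l(a)f_l(b).$$
Take $r+2$ points $b^1,\dots,b^{r+2}$. There is a non-zero vector $(\beta_i)$ with $\sum_i\beta_i=0$ and $\sum_i\beta_if_l(b^i)=0$ for $1\le l\le r$. Choose its sign so that $\sum_i\beta_if_0(b^i)\le0$. Then
$$\sum_i\beta_i\bigl(U(a,b^i)-x\bigr)\le0\qquad\text{for every }a.$$
Some $\beta_i$ is positive, so no section cuts out $\{b^i:\beta_i\le0\}$.

In (ii) a section is determined by $h$ real parameters, the coordinates of $\sum_{i\le N-K}\phi(a_i)$. Theorem 2.2 of Goldberg and Jerrum (1995) states that a class with $h$ real parameters, defined by $l$ polynomial inequalities of degree at most $d$, has VC dimension at most $2h\log_2(8eld)$. □

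**Example 2.2.** Let $\mathscr H(a,b)=\mathrm I\{a=b\}$ and $n\ge N^2$, and let $B=\{U\le0\}$ be the event that there are no ties.

Any $d$ points of $\mathscr A^K$ involve at most $dN$ units. The trace of a non-empty section (1.4) on these points is determined by which of those units occur in $a$. If the points are shattered, then $2^d\le(dN+1)^N$. Hence Theorem 1.2 applies with $v$ of order $N\ln N$, and so with $\lambda$ of order $N$.

Here $P_\sigma=0$ unless $\sigma$ is the identity, and $P_{\rm id}\ge1/2$. Thus $\Psi(y)=P_{\rm id}\prod_{i<N}(1-iy/N)^{-1}$, whose coefficients dominate those of $\frac12\exp\{(N-1)y/2\}$. The remainder after $k$ terms is therefore at least
$$\frac1{2\,k!}\Bigl(\frac{(N-1)p}{2}\Bigr)^k .$$
This proves the optimality stated after Theorem 1.2. It also shows that some restriction on the kernel is needed in Theorems 1.1 and 1.3.

**Example 2.3.** Let $N$ divide $n$, mark $n/N$ units, and let $B$ be the event that no marked unit is sampled. This is a case with $r=0$. We have $P_\sigma=(1-1/N)^{c(\sigma)}$. The identity $\sum_\sigma\theta^{c(\sigma)}=\theta(\theta+1)\cdots(\theta+N-1)$ gives
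$$\Psi(y)=\prod_{i=0}^{N-1}\Bigl(1-\frac1{N-iy}\Bigr)\longrightarrow(1-y)^{1/y},\qquad N\to\infty,$$
locally uniformly in $|y|<1$. The limit has derivative $-1/(2e)$ at 0 and a branch point at 1. So the order $p$ for $F-\tilde F$ is attained for arbitrarily large $N$, and the coefficients $G_k$ do not decay geometrically uniformly in $N$.

**Example 2.4.** Let $n=N^2$ and $\mathscr H(a,b)=\alpha_a\alpha_b$, where the real numbers $\alpha_a$ are algebraically independent. By Kronecker's theorem, a real multiple $\tau\mathscr H$ can be brought arbitrarily close to $\pi\,\mathrm I\{a=b\}$ modulo $2\pi$. The number $W$ of tied pairs in $Y$ is asymptotically Poisson with mean $1/2$. Hence
$$\sup_\tau\bigl|\mathrm Ee^{\mathrm i\tau U(X)}-\mathrm Ee^{\mathrm i\tau U(Y)}\bigr|\ge1-\mathrm E(-1)^W\longrightarrow1-e^{-1}.$$
In contrast, Theorem 1.1 gives $\sup_x|F(x)-\tilde F(x)|\le2A/N$.

## 3. Proofs

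We begin with an outline of the proof of Theorem 1.2. The aim is to bound $\Psi$ on a complex disc whose radius has order $1/\lambda$.

First, $\Psi$ is expanded in central moments. This is the analogue, for arbitrary symmetric events, of the expansion about the mean that Roos (2015) used for products.

Next, a tie is viewed as a correlation between two groups of observations. We draw $m$ independent candidates for each position and let each group choose among them. Independent choices produce a tie with probability $1/m$, and choices with correlation $-1/(m-1)$ produce none. If $m$ is a suitable multiple of $\lambda$, hypercontractivity and chaining control all complex correlations of modulus at most $2/(m-1)$. The tie probability may thus range over a complex disc centred at zero.

Finally, ties of higher multiplicity are reduced to this case by convexity, and Cauchy's inequalities bound the terms of the expansion.

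The chaining argument goes back to Dudley (1978). The two-group viewpoint comes from one-way communication complexity, where VC dimension was used by Kremer *et al.* (1999) and hypercontractivity by Gavinsky *et al.* (2008).

### 3.1. Notation

The relation $\alpha\ll\beta$ means that $\alpha\le C\beta$ for an absolute constant $C$. Let $m$ be the least integer such that
$$(m-1)\ln(m-1)\ge8v. \tag{3.1}$$
Then $6\le m\ll\lambda$.

Introduce commuting variables $z_a$, $a\in\mathscr A$, and the polynomials
$$M_i=\frac1n\sum_az_a^i,\qquad M=M_1,\qquad V_d=\frac1n\sum_a(z_a-M)^d .$$
Since $B$ is symmetric, the rule
$$\langle z_{a_1}\cdots z_{a_N}\rangle=\mathrm I\{(a_1,\dots,a_N)\in B\}$$
defines a linear functional on the complex homogeneous polynomials of degree $N$. If $\sigma$ has cycle lengths $i_1,\dots,i_c$, then $P_\sigma=\langle M_{i_1}\cdots M_{i_c}\rangle$.

### 3.2. Proof of Theorems 1.1 and 1.2

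Theorem 1.1 follows from Theorem 1.2, Lemma 2.1(i) and the inequality $\lambda\le v/\ln2$. We prove Theorem 1.2.

*Step 1: An identity for $\Psi$.* Let $0<|y|\le1/2$ and $\theta=-N/y$. Write $\theta^{(j)}=\theta(\theta+1)\cdots(\theta+j-1)$. Then (1.2) reads $\Psi(y)=\sum_\sigma\theta^{c(\sigma)}P_\sigma/\theta^{(N)}$. The cycle index formula gives
$$\Psi(y)=\frac{N!}{\theta^{(N)}}\Bigl\langle[u^N]\exp\Bigl\{\theta\sum_{i\ge1}\frac{u^iM_i}{i}\Bigr\}\Bigr\rangle ,$$
where $[u^N]$ denotes the coefficient of $u^N$ in a formal power series.

Take logarithms in
$$1-uz_a=(1-uM)\Bigl(1-\frac{u(z_a-M)}{1-uM}\Bigr)$$
and average over $a$. Since $V_1=0$, we obtain
$$\exp\Bigl\{\theta\sum_{i\ge1}\frac{u^iM_i}{i}\Bigr\}=(1-uM)^{-\theta}\exp\Bigl\{\theta\sum_{d\ge2}\frac{u^dV_d}{d(1-uM)^d}\Bigr\}.$$
Expand the last exponential and use
$$[u^{N-j}](1-uM)^{-\theta-j}=\frac{\theta^{(N)}}{\theta^{(j)}}\,\frac{M^{N-j}}{(N-j)!}.$$
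This yields $\Psi(y)=\Psi(0)+\sum_{\ell\ge1}\sum_{j=2\ell}^NI_{j,\ell}$, where
$$I_{j,\ell}=\frac{N!}{(N-j)!}\,\frac{(-y/N)^{j-\ell}}{\prod_{i<j}(1-iy/N)}\,\frac1{\ell!}\sum_{\substack{d_1+\dots+d_\ell=j\\ d_1,\dots,d_\ell\ge2}}\frac{\langle M^{N-j}V_{d_1}\cdots V_{d_\ell}\rangle}{d_1\cdots d_\ell}. \tag{3.2}$$

*Step 2: A bound on a disc.* Lemma 4.3 below states that
$$|\langle M^{N-j}V_{d_1}\cdots V_{d_\ell}\rangle|\le13\,(2j/N)^\ell(8m)^{j-\ell}. \tag{3.3}$$
The sum in (3.2) has at most $2^j$ terms, and $d_1\cdots d_\ell\ge2^\ell$. The product over $i<j$ has modulus at least $2^{-j}$. Put $s=j-\ell$, so that $\ell\le s$ and $j\le2s$. Using $j^\ell/\ell!\le e^j$, we get
$$|I_{j,\ell}|\le13\cdot4^j\,\frac{j^\ell}{\ell!}\,(8m|y|)^s\le13\,(4e)^{2s}(8m|y|)^s\le13\,(1000\,m|y|)^s .$$
Each $s$ arises from at most $s$ pairs $(j,\ell)$. With $R=20000\,m\ll\lambda$ it follows that
$$|\Psi(y)-\Psi(0)|\le13\sum_{s\ge1}s\,20^{-s}<1,\qquad|y|\le1/R .$$

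*Step 3: The remainder.* Cauchy's inequalities give $|G_s(B)|\le R^s$ for $s\ge1$. If $Rp\le1/2$, then by (1.3) the remainder after $k$ terms is at most $\sum_{s\ge k}(Rp)^s\le2(Rp)^k$.

Suppose that $Rp>1/2$. Both $\Psi(p)$ and $G_0(B)$ are probabilities, so they differ by at most 1. The remainder is then at most
$$\sum_{s=0}^{k-1}(Rp)^s\le(Rp)^k\sum_{i=1}^k2^i\le(4Rp)^k .$$
This proves the theorem. □

### 3.3. Proof of Theorem 1.3

We may assume that $n\ge2N$, since otherwise the bound is trivial. Extend $X$ to a uniformly random ordering $X_1,\dots,X_n$ of $\mathscr A$, independent of $Y$. Put $B=\{U\le x\}$ and
$$\Pi_j=\mathrm P\{(X_1,\dots,X_j,Y_{j+1},\dots,Y_N)\in B\}.$$
Then $\Pi_1=\tilde F(x)$ and $\Pi_N=F(x)$.

*Step 1.* Fix $1\le j<N$ and let
$$S=\{b\in\mathscr A:(X_1,\dots,X_j,b,Y_{j+2},\dots,Y_N)\in B\}.$$
We have $n\Pi_j=\sum_{i\le n}\mathrm P\{X_i\in S\}$, and $\mathrm P\{X_i\in S\}=\Pi_{j+1}$ for $i>j$. Hence
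$$n(\Pi_j-\Pi_{j+1})=\mathrm E\sum_{i\le j}\bigl(\mathrm I\{X_i\in S\}-\mathrm I\{X_{j+i}\in S\}\bigr).$$
Let $S^*$ be the smaller of $S$ and its complement, and put $\delta=|S^*|/n$. Let $u$ and $u'$ count the members of $S^*$ among $X_1,\dots,X_j$ and among $X_{j+1},\dots,X_{2j}$ respectively. Passing to the complement changes only the sign of the last sum, so
$$n|\Pi_j-\Pi_{j+1}|\le\mathrm E|u-u'| .$$

*Step 2.* We use the symmetrization of Vapnik and Chervonenkis (1971). Condition on the unordered pairs $\{X_i,X_{j+i}\}$, $i\le j$. By the Sauer–Shelah lemma, the sets (1.5) and their complements have at most $2(2N)^w$ traces on these $2j$ points. For a fixed trace, $u+u'$ is constant and $u-u'$ is a sum of at most $u+u'$ independent signs.

Put $\Lambda=2\ln(4N(2N)^w)\ll w\ln eN$. By Hoeffding's inequality, outside an event of probability $1/N$, all traces satisfy $(u-u')^2\le\Lambda(u+u')$. This implies $|u-u'|\le\Lambda+\sqrt{2\Lambda u'}$. Given $X_1,\dots,X_j$ and $Y$, the mean of $u'$ is at most $j|S^*|/(n-j)\le2j\delta$. Therefore
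$$n|\Pi_j-\Pi_{j+1}|\le1+\Lambda+2\sqrt{\Lambda N}\;\mathrm E\sqrt\delta. \tag{3.4}$$

*Step 3.* Fix $X_1,\dots,X_j$. For $j<i\le N$, let $\delta_i$ be the smaller of the conditional probabilities of $B$ and of its complement, given all observations except $Y_i$. Each $\delta_i$ is distributed as $\delta$.

Let $D$ count the indices $i>j$ for which replacing $Y_i$ alone by an independent copy $Y_i'$ changes the indicator of $B$. Given $Y$, this is a sum of independent indicators, with mean $\mu\ge\sum_i\delta_i$ and second moment at most $\mu+\mu^2$. Hölder's inequality gives
$$\mathrm E(\sqrt D\mid Y)\ge\frac{\mu^{3/2}}{(\mu+\mu^2)^{1/2}}\ge\sqrt\mu-1 .$$
By concavity of the square root, $\sqrt{N-j}\;\mathrm E\sqrt\delta\le\mathrm E\sqrt\mu\le1+\mathrm E\sqrt D$.

Represent $(Y_i,Y_i')$ as $(Z_{i,\varepsilon_i},Z_{i,-\varepsilon_i})$, with independent uniform units $Z_{i,\pm1}$ and independent uniform signs $\varepsilon_i$. Given the $Z_{i,\pm1}$, the statistic is a polynomial of degree at most 2 in the signs. So (5.4) gives $\mathrm E\sqrt D\le32(\ln eN)^c$.

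Substituting in (3.4) and summing over $j$, we obtain
$$n|F(x)-\tilde F(x)|\ll N\Lambda+\sqrt{\Lambda N}\,(\ln eN)^c\sum_{j<N}(N-j)^{-1/2}\ll Nw(\ln eN)^{c+1}. \qquad\square$$

### 3.4. Proof of Corollary 1.4

Given the observations, apply Theorem 1.1 with $k=1$ to the population $\{1,\dots,n\}$ and the kernel $\mathscr H(\xi_a,\xi_b)$. It gives $\sup_x|F^*-F^\circ|\le A(r+1)p$, where $F^\circ$ corresponds to resampling without replacement. Since $\mathrm EF^\circ=F_N$, the first inequality follows.

Put $K=\lfloor n/N\rfloor\ge1/(2p)$. As in Hoeffding (1963), $F^\circ$ is the average, over all orderings of the observations, of the empirical distribution function of the values of $U$ on $K$ disjoint blocks. For each ordering these values are independent with distribution function $F_N$. By Massart (1990), their empirical distribution function differs from $F_N$ by more than $y$ in the uniform distance with probability at most $2e^{-2Ky^2}$. Hence
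$$\mathrm E\sup_x|F^\circ-F_N|\le\sqrt{\pi/(2K)}\le2\sqrt p. \qquad\square$$

## 4. Expansions

In this section we prove (3.3). The set $B$ has split dimension at most $v$, and $m$ is given by (3.1).

The polynomial $(1-\zeta)M_iM+\zeta M_{i+1}$ describes $i$ tied observations and one further observation, which joins the tie with probability $\zeta$. The first lemma allows these probabilities to be complex.

**Lemma 4.1.** *Let $K\ge1$, $i_1,\dots,i_K\ge1$ and $h\ge0$ be integers with $h+\sum_l(i_l+1)=N$. If $\zeta_1,\dots,\zeta_K$ are complex numbers of modulus at most $1/m$, then*
$$\Bigl|\Bigl\langle M^h\prod_{l=1}^K\bigl((1-\zeta_l)M_{i_l}M+\zeta_lM_{i_l+1}\bigr)\Bigr\rangle\Bigr|\le13. \tag{4.1}$$

**Proof.** Take independent uniform units $Y_{l,u}$, for $l\le K$ and $u\le m$, together with further independent uniform units $Z_1,\dots,Z_h$. Let $\Omega=\{1,\dots,m\}^K$.

For $\omega\in\Omega$, let $a(\omega)\in\mathscr A^{N-K}$ list $Z_1,\dots,Z_h$ and then each $Y_{l,\omega_l}$ repeated $i_l$ times. For $\omega'\in\Omega$, let $b(\omega')=(Y_{1,\omega'_1},\dots,Y_{K,\omega'_K})$. Define
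$$f_\omega(\omega')=\mathrm I\{(a(\omega),b(\omega'))\in B\}.$$
For fixed values of the random units, the $f_\omega$ are indicators of preimages under $b$ of sections (1.4). Hence they form a class of VC dimension at most $v$.

Put $\varrho_l=(m\zeta_l-1)/(m-1)$. Then
$$|\varrho_l|\le\frac2{m-1}\qquad\text{and}\qquad\varrho_l+\frac{1-\varrho_l}m=\zeta_l .$$
Define an operator on functions on $\Omega$ by
$$Tf(\omega)=\sum_{\omega'\in\Omega}f(\omega')\prod_{l=1}^K\Bigl(\varrho_l\,\mathrm I\{\omega_l=\omega_l'\}+\frac{1-\varrho_l}m\Bigr). \tag{4.2}$$

The mean of $z_{Y_{l,u}}^{\,i_l}z_{Y_{l,u'}}$ equals $M_{i_l+1}$ if $u=u'$, and $M_{i_l}M$ otherwise. Consequently
$$\frac1m\sum_{u,u'}\Bigl(\varrho_l\,\mathrm I\{u=u'\}+\frac{1-\varrho_l}m\Bigr)\mathrm E\,z_{Y_{l,u}}^{\,i_l}z_{Y_{l,u'}}=(1-\zeta_l)M_{i_l}M+\zeta_lM_{i_l+1}.$$
By independence and linearity, the quantity whose modulus appears in (4.1) equals
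$$\mathrm E\;m^{-K}\sum_{\omega\in\Omega}(Tf_\omega)(\omega).$$
Bound $|(Tf_\omega)(\omega)|$ by the maximum of $|Tf(\omega)|$ over the class. Lemma 5.1, applied for each value of the random units, gives (4.1). □

**Lemma 4.2.** *Let $d\ge2$, and let $\eta$ be complex with $|\eta|\le(8m)^{1-d}$. Then $M^d+\eta V_d$ is a convex combination of polynomials of the form*
$$M^{d-i-1}\bigl((1-\zeta)M_iM+\zeta M_{i+1}\bigr),\qquad1\le i\le d-1,\quad|\zeta|\le1/m. \tag{4.3}$$

**Proof.** Put $Q_i=M_iM^{d-i}$. Then $Q_1=M^d$, and the polynomial (4.3) equals $Q_i+\zeta(Q_{i+1}-Q_i)$. Expanding the second factor of $(z_a-M)(z_a-M)^{d-1}$ gives
$$V_d=\sum_{i=1}^{d-1}\gamma_i(Q_{i+1}-Q_i),\qquad\gamma_i=(-1)^{d-1-i}\binom{d-1}i .$$

Let $\kappa=1/(4m)$. Take the weights $w_i=(1-\kappa)\kappa^{i-1}$ for $1\le i\le d-2$, and $w_{d-1}=\kappa^{d-2}$. They add up to 1, and $\tau_i=\sum_{l>i}w_l$ is at most $\kappa^i$. Summation by parts gives
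$$\sum_iw_iQ_i=M^d+\sum_i\tau_i(Q_{i+1}-Q_i).$$
With $\zeta_i=(\eta\gamma_i-\tau_i)/w_i$ we therefore have
$$\sum_iw_i\bigl(Q_i+\zeta_i(Q_{i+1}-Q_i)\bigr)=M^d+\eta V_d .$$
Finally, $|\eta\gamma_i|\le\kappa^{d-1}\le\kappa^i$, so that $|\zeta_i|\le2\kappa/(1-\kappa)\le1/m$. □

**Lemma 4.3.** *Inequality (3.3) holds whenever $\ell\ge1$, $d_1,\dots,d_\ell\ge2$ and $j=d_1+\dots+d_\ell\le N$.*

**Proof.** Put $J=\lfloor N/j\rfloor\ge N/(2j)$ and consider the polynomial
$$\varphi(\eta_1,\dots,\eta_\ell)=\Bigl\langle M^{N-jJ}\prod_{l=1}^\ell\bigl(M^{d_l}+\eta_lV_{d_l}\bigr)^J\Bigr\rangle .$$
On the polydisc $|\eta_l|\le(8m)^{1-d_l}$, apply Lemma 4.2 to each of the $J\ell$ factors. This represents $\varphi$ as a convex combination of the quantities bounded in Lemma 4.1. Hence $|\varphi|\le13$ on the polydisc.

The coefficient of $\eta_1\cdots\eta_\ell$ in $\varphi$ is $J^\ell\langle M^{N-j}V_{d_1}\cdots V_{d_\ell}\rangle$. By Cauchy's inequality its modulus is at most $13(8m)^{j-\ell}$, and (3.3) follows. □

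## 5. Auxiliary results

In this section $\Omega=\{1,\dots,m\}^K$ carries the uniform probability measure, and all norms refer to that measure. For a function $f$ of one coordinate, with mean $\bar f$, write $T_\varrho f=\varrho f+(1-\varrho)\bar f$. The operator (4.2) is $T=T_{\varrho_1}\otimes\dots\otimes T_{\varrho_K}$.

**Lemma 5.1.** *Let $m$ satisfy (3.1), and let $\varrho_1,\dots,\varrho_K$ be complex numbers of modulus at most $2/(m-1)$. If $\mathscr F$ is a non-empty class of indicator functions on $\Omega$ of VC dimension at most $v$, then*
$$\Bigl\|\max_{f\in\mathscr F}|Tf|\Bigr\|_1\le13 .$$

**Proof.** Take $\nu=4v$ in (5.3) below. By (3.1), the constant $\rho$ defined there satisfies
$$\rho^2\ge\frac{2\ln(m-1)}{\nu(m-1)}\ge\frac4{(m-1)^2}.$$
Hence $T$ is the composition of $T_\rho^{\otimes K}$ with $\bigotimes_lT_{\varrho_l/\rho}$, and the latter is a contraction in $L^2$. The kernel of $T_\rho^{\otimes K}$ is non-negative, so (5.3) also holds for complex functions. Thus
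$$\|Tf\|_\nu\le\|f\|_2\qquad\text{for every }f. \tag{5.1}$$

For $s\ge0$, let $\mathscr F_s$ be a maximal subset of $\mathscr F$ whose pairwise $L^1$ distances exceed $4^{-s}$. Then $\mathscr F_0$ consists of one function $f_0$. Since $\Omega$ is finite, $\mathscr F_s=\mathscr F$ for large $s$. By (5.2), $|\mathscr F_s|\le(33\cdot4^s)^v$.

By maximality, each $f\in\mathscr F_s$ with $s\ge1$ has a neighbour $f^*\in\mathscr F_{s-1}$ such that $\|f-f^*\|_2\le2^{1-s}$. Following these neighbours down to $f_0$, we obtain the pointwise bound
$$\max_{f\in\mathscr F}|Tf|\le|Tf_0|+\sum_{s\ge1}\max_{f\in\mathscr F_s}|T(f-f^*)| .$$
By (5.1), the $L^\nu$ norm of the $s$th maximum is at most
$$|\mathscr F_s|^{1/\nu}\,2^{1-s}\le2\cdot33^{1/4}\,2^{-s/2}.$$
These bounds add up to less than 12, and $\|Tf_0\|_\nu\le1$. □

We end with the three theorems used above. The last one is needed only for Theorem 1.3.

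**Theorem** (Haussler 1995). *Let $\mathscr F$ be a class of indicator functions of VC dimension at most $v$ on a probability space, and let $0<\varepsilon\le1$. Every subset $\mathscr F'\subset\mathscr F$ whose pairwise $L^1$ distances exceed $\varepsilon$ satisfies*
$$|\mathscr F'|\le e(v+1)(2e/\varepsilon)^v. \tag{5.2}$$

**Theorem** (Oleszkiewicz 2003; Wolff 2007). *Let $m\ge3$, $\nu>2$ and $u=\ln(m-1)$. For every $K$ and every real function $f$ on $\Omega$,*
$$\|T_\rho^{\otimes K}f\|_\nu\le\|f\|_2,\qquad\text{where}\quad\rho=\Bigl(\frac{\sinh(u/\nu)}{\sinh(u-u/\nu)}\Bigr)^{1/2}. \tag{5.3}$$

For this form of the constant, and for the passage from one coordinate to $K$ coordinates, see Theorem 10.18 and Section 10.1 of O'Donnell (2014).

**Theorem** (Chang *et al.* 2026, Theorem 1.1). *Let $P$ be a real polynomial of degree at most 2 and let $\varepsilon$ be uniform on $\{-1,1\}^K$. Let $D$ be the number of coordinates whose reversal changes $\mathrm I\{P(\varepsilon)\le0\}$. Then, with an absolute constant $c$,*
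$$\mathrm E\sqrt D\le32(\ln eK)^c. \tag{5.4}$$

The proof of (5.4) in that paper rests on the restriction lemma of Kabanets *et al.* (2017).
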